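# Geometry determines chemistry for almost all interactions between atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Searches in molecular databases suggest that the positions of atoms determine their chemical elements. We prove this for almost all interactions. Take any $C^2$ many-body energy in $\mathbb R^n$ and add an arbitrarily small random pair potential. With probability 1, equilibrium molecules of all sizes have the following properties. Every isometry between unlabeled clouds of at least three atoms preserves chemical elements. The distance between two atoms away from the center of mass determines their pair of elements. The radius of gyration alone determines the chemical formula and all interatomic distances. It determines the whole molecule if these distances are distinct and the atoms are affinely dependent. For bounded molecules measured with precision $\eta$, the recovery of formulas and elements fails with probability $O(\eta^\gamma)$ for some $\gamma>0$.

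## 1. Importance of recovering chemical elements from unlabeled clouds

A molecule is a cloud of points labeled by chemical elements. Geometric invariants such as the Nested Distributed Projection (Anonymous, 2025) discard the labels. Even a complete invariant of clouds can therefore classify molecules only if the labels are redundant.

Section 6 of (Anonymous, 2025) gives evidence that they are. Five distances to neighbors separated all tested atoms of different elements. Seven distances from the center of mass separated chemically different molecules among more than 31 million conformers. The authors concluded that forgetting the elements is an injective map.

This conclusion fails for arbitrary labeled clouds, since any cloud can be relabeled. It can hold for molecules because they are *in equilibrium*. We ask whether equilibrium is a sufficient explanation, and how little geometry is needed.

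**Problem 1.1.** *For a given energy, decide whether its equilibrium molecules have the properties below.*

***(a) Formula:*** *the radius of gyration determines the chemical formula.*

***(b) Pairs of atoms:*** *the distance between two atoms determines their unordered pair of elements.*

***(c) Injectivity:*** *any isometry between the clouds of two molecules with at least three atoms preserves elements.*

***(d) Completeness:*** *the radius of gyration determines the molecule up to isometry.*

***(e) Finite precision:*** *properties (a) and (c) survive small measurement errors.*

Two elements could interact identically, so no positive answer covers every energy. The natural goal is to cover *almost every* energy, using as few perturbations as possible. We perturb only the pair interactions. Thus finitely many functions of one variable must remove coincidences between molecules of all sizes.

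The obstacle is that equilibria often have repeated distances, and a pair potential cannot act on equal distances independently. Some coincidences survive every small perturbation, including coincidences between non-isometric clouds, see section 6.

**Contributions.** Theorem 3.5 gives a linear condition that every surviving algebraic coincidence must satisfy. For almost every pair correction of any $C^2$ energy, we deduce 1.1(a,c) in full, 1.1(b) for non-central atoms, and 1.1(d) for affinely dependent clouds with distinct distances. None of these extra hypotheses can simply be dropped. Theorem 4.6 recovers the formula from a single interatomic distance, and Theorem 5.1 quantifies 1.1(e). The proofs are in the appendices.

## 2. Past work on geometry and chemical composition

**Experimental evidence.** The analog of 1.1(c) for periodic structures is the Crystal Isometry Principle (Widdowson & Kurlin, 2022). Like the molecular version, it rests on comparisons within finite databases. We know of no earlier proof of the molecular version for a general class of energies.

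**Inverse problems.** A ground-state electron density determines the external potential (Hohenberg & Kohn, 1964) and hence the nuclear charges. That input is a function on $\mathbb R^3$, while ours is a finite cloud or one number. The closest question in celestial mechanics asks which masses make a given configuration central (Albouy & Moeckel, 2000). There the force law is fixed and the labels vary continuously.

**Unlabeled distances** determine a generic cloud of $m\ge n+2$ points (Boutin & Kemper, 2004), though there are infinite families of exceptions (Jiao et al., 2009). This result uses all distances and assumes generic *coordinates*. A generic *energy* need not produce generic coordinates, because symmetric equilibria are common. See (Schneider, 2026) for a recent study of this phenomenon.

**Balanced configurations** on a sphere are in equilibrium under every pair force. They were classified in $\mathbb R^3$ (Leech, 1957) and can have no symmetry in higher dimensions (Cohn et al., 2010). Hence symmetry does not explain all surviving coincidences, and our proofs avoid classifying them.

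**Methods.** Our probabilistic step is parametric transversality with a finite-dimensional family of perturbations, as in (Hunt et al., 1992). The resulting averaging condition resembles the theorem that robust patterns of synchrony in network equilibria are balanced (Golubitsky et al., 2005). Our condition concerns distances and the rigidity matrix (Asimow & Roth, 1978).

## 3. Equilibria and persistent coincidences

Fix a dimension $n\ge1$ and a finite set $Z$ of chemical elements.

**Definition 3.1** (molecules and their invariants). A *molecule* is a cloud $A\subset\mathbb R^n$ of $m\ge2$ distinct points, called *atoms*, with a labeling $z:A\to Z$. Its *formula* counts the atoms of each element. The *type* of a pair of atoms $p,q$ is the set $\{z(p),z(q)\}$. The *labeled distances* form the multiset of all interatomic distances together with their types.

The *center of mass* $O(A)=\frac1m\sum_{p\in A}p$ is unweighted, and an atom located there is *central*. The *radius of gyration* $\mathrm{GR}(A)$ is defined by
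$$\mathrm{GR}(A)^2=\frac1m\sum_{p\in A}|p-O(A)|^2=\frac1{m^2}\sum_{\{p,q\}\subset A}|p-q|^2 .$$

Thus GR is the root mean square of the Sorted Radial Vector, the fastest invariant in (Anonymous, 2025). After numbering the atoms, we write a molecule as $x=(x_1,\dots,x_m)$ with $z\in Z^m$.

**Definition 3.2** (energy and equilibrium). A *background energy* $W$ assigns to every $m\ge2$ and $z\in Z^m$ a $C^2$ function $W_z(x)$ of $m$ distinct points. It must be invariant under isometries and under renumbering the atoms with their labels. Fix $\varepsilon>0$. For each type $\tau$, the *pair correction* is
$$V_\tau(s)=\sum_{k\ge1}\frac{t_{\tau,k}}{(1+s)^k},$$
where the $t_{\tau,k}$ are independent and uniform in $[-\varepsilon2^{-k},\varepsilon2^{-k}]$. An *equilibrium* is any critical point of
$$W_z(x)+\sum_{i<j}V_{\{z_i,z_j\}}\big(|x_i-x_j|^2\big).$$

The correction and its derivatives of any fixed order are $O(\varepsilon)$, uniformly for $s\ge0$. The background may include interactions between any number of atoms. Equilibria include both local minima and saddles.

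**Definition 3.3** (deformations and averaging). Fix the labelings of two molecules with $m_1$ and $m_2$ atoms. Let $\Omega$ be the space of their joint positions $x$, where atoms within each molecule are distinct. An *edge* is a pair of atoms in the same molecule, so the edges form a disjoint union $E=E_1\sqcup E_2$. Let $\sigma:\Omega\to\mathbb R^E$ list the squared lengths of edges, and put $\Sigma=\sigma(\Omega)$.

For $s=\sigma(x)$, the *deformation space* $\mathcal D=\mathcal D_1\oplus\mathcal D_2\subset\mathbb R^E$ is the image of the differential $d\sigma_x$. A *class* consists of all edges, from both molecules, with a given length and type. The *averaging map* $P:\mathbb R^E\to\mathbb R^E$ replaces each coordinate by the mean over its class.

The map $P$ is an orthogonal projection. Both $P$ and $\mathcal D$ depend only on $s$, since $s$ determines each molecule up to isometry.

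**Definition 3.4** (persistent pair). A pair of molecules is *persistent* if $P\mathcal D\subset\mathcal D$ and every semialgebraic set $X\subset\Sigma$ that is defined over $\mathbb Q$ and contains $s$ also contains a $C^1$ submanifold through $s$ with tangent space $P\mathcal D$.

Taking $X=\Sigma\cap\{f=0\}$ gives the rule that we use most often:
$$f\in\mathbb Q[s_e:e\in E],\quad f(s)=0,\quad\delta\in\mathcal D\quad\Longrightarrow\quad\nabla f(s)\cdot P\delta=0.\tag{1}$$
In words, every rational relation between squared distances survives every averaged deformation to first order.

For example, take two diatomic molecules of equal length and stretch only the first. If their types agree, averaging stretches both equally. If their types differ, averaging changes nothing and (1) fails.

**Theorem 3.5** (persistence of equilibria). *For any background energy and any $\varepsilon>0$, with probability 1, every pair of equilibria is persistent.*

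We call a correction *generic* if it has this property.

## 4. Chemical elements from one radius or one distance

In this section, the correction is generic and $M=(A,z)$, $M'=(A',z')$ are any equilibria. Their numbers of atoms are not assumed equal.

**Theorem 4.1** (formula from one radius). *If $\mathrm{GR}(A)=\mathrm{GR}(A')$, then $M$ and $M'$ have the same formula and the same labeled distances.*

**Theorem 4.2** (type from one distance). *Let $p,q\in A$ and $p',q'\in A'$ satisfy $|p-q|=|p'-q'|>0$. If $p$ is not central, then $z(p)\in\{z'(p'),z'(q')\}$. Hence one function of distance gives the type of every pair of non-central atoms in every equilibrium.*

This gives an exact rule for the prediction task in (Anonymous, 2025). For a non-central atom $p$, intersect the types obtained from its distances to several non-central neighbors. The result is $\{z(p)\}$, unless these neighbors all have the same element different from $z(p)$.

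**Theorem 4.3** (geometry determines chemistry). *If $A$ has at least three atoms, any isometry $A\to A'$ preserves chemical elements. In particular, every symmetry of $A$ is a symmetry of $M$.*

For two atoms, Theorem 4.1 shows that *some* isometry preserves elements. Hence forgetting the labels is injective on the isometry classes of all equilibria.

**Theorem 4.4** (completeness of one radius). *Suppose that the points of $A$ are affinely dependent and all their pairwise distances are distinct. If $\mathrm{GR}(A)=\mathrm{GR}(A')$, then an isometry maps $A$ to $A'$ and preserves elements.*

In $\mathbb R^3$, affine dependence is automatic for $m\ge5$. The next result replaces the radius by any one interatomic distance.

**Definition 4.5** (split cloud). A cloud $A$ is *split* if there are a quadratic form $Q$ and a non-empty proper subset $R$ of its set of interatomic distances such that, for all distinct $p,q\in A$,
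$$Q(p-q)=|p-q|^2\ \text{ if }|p-q|\in R,\qquad Q(p-q)=0\ \text{ otherwise.}$$

This is restrictive because all interatomic directions must lie on two quadratic cones. For example, a planar cloud with more than four directions is never split.

**Theorem 4.6** (formula from one distance). *Suppose that $A,A'$ are not split and share one interatomic distance. Then the same labeled distances occur in $M$ and $M'$, with proportional multiplicities. If $M$ contains at least two elements, the multiplicities and the formulas are equal.*

## 5. Recovery at a finite precision

Section 4 assumes exact equalities. The next theorem shows that near-coincidences are also unlikely.

**Theorem 5.1** (finite precision). *Fix $m_0\ge2$ and $0<\alpha<\beta$. There are $C,\gamma>0$, with $\gamma$ independent of $W$ and $\varepsilon$, such that for every $\eta>0$ the following holds with probability at least $1-C\eta^\gamma$. Let $M,M'$ be any equilibria with at most $m_0$ atoms and all interatomic distances in $[\alpha,\beta]$.*

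***(a)*** *If $|\mathrm{GR}(A)-\mathrm{GR}(A')|\le\eta$, then $M,M'$ have the same formula.*

***(b)*** *If $A$ has at least three atoms, and an isometry $f$ and a bijection $g:A\to A'$ satisfy $|f(p)-g(p)|\le\eta$ for all $p\in A$, then $g$ preserves elements.*

## 6. Examples of unavoidable exceptions

The equilibria below exist for *every* correction once $\varepsilon$ is small. In Examples 6.1–6.3, the background is the Lennard-Jones pair potential $r^{-12}-2r^{-6}$ for all types.

**Example 6.1** (central atoms). Put atoms of element $a$ at the vertices of a regular hexagon and an atom of element $b\ne a$ at its center. By symmetry, this is an equilibrium whenever its energy is critical as a function of the radius $r$. The background has the form $c_1r^{-12}-c_2r^{-6}$ with $c_1,c_2>0$, so a local minimum survives the correction. The sides and spokes have equal lengths but different types. Hence Theorem 4.2 must exclude central atoms.

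**Example 6.2** (triangles). Each corrected pair potential has a local minimum $r_{ab}$ near 1. A molecule with all distances at these minima is an equilibrium. Thus the pair $ab$ and the split triangles $abb$ and $baa$ share the distance $r_{ab}$. Also, the pair $aa$ and the equilateral triangle $aaa$ are not split and share $r_{aa}$. Hence Theorem 4.6 needs both of its hypotheses to recover the formula.

**Example 6.3** (repeated distances). We use two balanced configurations from section 3 of (Cohn et al., 2010). The Shrikhande graph and the $4\times4$ rook graph are non-isomorphic and strongly regular with parameters $(16,6,2,2)$. Their spectral embeddings for the eigenvalue 2 consist of 16 unit vectors in $\mathbb R^6$, with scalar products $\frac13$ for neighbors and $-\frac13$ otherwise.

The neighbors of a point $p$ sum to $2p$, and its non-neighbors sum to $-3p$. After scaling, the force on $p$ is therefore a multiple of $p$ whose coefficient depends only on the radius and is the same in both clouds. As in Example 6.1, both clouds are equilibria at a common radius. They are not isometric, so Theorem 4.4 can fail for repeated distances.

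**Example 6.4** (simplices). Take a pair potential with six strict local minima close to 1. Every assignment of the six corrected minima to the edges of a tetrahedron gives an equilibrium in $\mathbb R^3$. These form $6!/4!=30$ isometry classes with the same GR. Hence Theorem 4.4 needs affine dependence.

## 7. Discussion: conclusions and limitations

The injectivity observed in (Anonymous, 2025) needs no special feature of real chemistry. It follows from equilibrium for almost every pair correction of any smooth energy. Equilibrium also makes weak invariants strong: one number, computable in linear time, separates all chemical formulas.

The results have three limitations. They do not decide Problem 1.1 for one prescribed energy, such as the exact Born–Oppenheimer energy. We do not estimate $C$ or $\gamma$, so we do not explain why three decimal places sufficed in the experiments. Finally, it remains open whether GR determines every sufficiently large equilibrium with repeated distances in $\mathbb R^3$.

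## Introduction to appendices

Appendices A, B, C prove the results of sections 3, 4, 5, respectively. We use the following standard facts. See (Bochnak et al., 1998; van den Dries, 1998) for (S1)–(S3) and (Yomdin & Comte, 2004) for (S4).

**(S1)** Polynomial maps with rational coefficients send semialgebraic sets over $\mathbb Q$ to such sets. Semialgebraic maps do not increase dimension, and they lower it by exactly $k$ if all non-empty fibers have dimension $k$. Countably many semialgebraic sets of dimension less than $d$ cannot cover one of dimension $d$.

**(S2)** A semialgebraic surjection has a semialgebraic section. The domain of a semialgebraic map splits into finitely many semialgebraic $C^1$ submanifolds on which the map is $C^1$.

**(S3)** Let $\lambda\ge0$ be a continuous semialgebraic function on a compact set, with zero set $Y'\neq\emptyset$. Then $\lambda(y)\ge c\,\mathrm{dist}(y,Y')^q$ for some $c>0$ and $q\ge1$. This is the Łojasiewicz inequality.

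**(S4)** An $\eta$-separated subset of a fixed bounded semialgebraic set of dimension $d$ has $O(\eta^{-d})$ points for $\eta\le1$.

## A. Proof of persistence from section 3

Fix two labelings and use the notation of Definition 3.3.

**Lemma A.1** (strata). *Any semialgebraic set $X\subset\Sigma$ splits into finitely many semialgebraic $C^1$ submanifolds $S$ with the following properties. There is a $C^1$ map $\xi:S\to\Omega$ with $\sigma\circ\xi=\mathrm{id}$, and $T_sS\subset\mathcal D\cap P\mathcal D$ at every $s\in S$.*

***Proof.*** First partition $X$ according to which equalities $s_e=s_{e'}$ hold. Then apply (S2) to a section of $\sigma$ over each part. Differentiating $\sigma\circ\xi=\mathrm{id}$ gives $T_sS\subset\mathcal D$. Tangent vectors satisfy all equalities of coordinates that hold on $S$, so $P$ fixes them. Hence they also lie in $P\mathcal D$. ∎

Fix one such partition for each semialgebraic set $X\subset\Sigma$ over $\mathbb Q$. We call the resulting countably many manifolds *strata*. By Lemma A.1,
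$$\text{a pair is persistent if }\dim P\mathcal D\le\dim S\text{ for every stratum }S\ni s.\tag{2}$$

Let $t\in\mathbb R^N$ collect the coefficients $t_{\tau,k}$ with $k\le|E|$. We call the remaining coefficients the *tail*.

**Lemma A.2** (rank of forces). *For a fixed tail, the gradient of the sum of the two energies is $g(x)+L(x)t$. Here $g$ is $C^1$, the matrix $L$ is rational in $x$ and independent of $W$ and the tail, and $\operatorname{rank}L(x)=\dim P\mathcal D$.*

***Proof.*** The background and the tail give $g$. The remaining term is $L(x)t=(d\sigma_x)^{\mathsf T}\omega$, where an edge $e$ of type $\tau$ has
$$\omega_e=-\sum_{k=1}^{|E|}k\,t_{\tau,k}(1+s_e)^{-k-1}.$$
The vector $\omega$ is constant on classes. Each type has at most $|E|$ different lengths, so the Vandermonde determinant shows that $t$ can prescribe the values on all classes independently. Hence $\omega$ ranges over the image of $P$, and
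$$\operatorname{rank}L(x)=\operatorname{rank}\big((d\sigma_x)^{\mathsf T}P\big)=\operatorname{rank}(P\,d\sigma_x)=\dim P\mathcal D.\qquad∎$$

***Proof of Theorem 3.5.*** Take a stratum $S$ of dimension $d$ and its open subset
$$S^+=\{s\in S:\operatorname{rank}L(\xi(s))>d\}.$$
Isometries preserve equilibria. Thus, if a pair of equilibria has squared lengths $s\in S^+$, then
$$g(\xi(s))+L(\xi(s))\,t=0.\tag{3}$$

Fix the tail. Near any point of $S^+$, some minor of $L(\xi(s))$ of order $d+1$ is non-zero. The corresponding rows of (3) express $d+1$ coordinates of $t$ as $C^1$ functions of $s$ and the other $N-d-1$ coordinates. So $t$ lies in a $C^1$ image of a manifold of dimension $N-1$, which has measure 0 in $\mathbb R^N$. Countably many such neighborhoods cover $S^+$.

Since $S^+$ is a countable union of compact sets, so is the set of coefficient sequences for which (3) has a solution in $S^+$. This event is therefore measurable and has probability 0 by Fubini's theorem. There are only countably many pairs of labelings and strata. Outside the union of these events, (2) applies to every pair of equilibria. ∎

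## B. Proofs of all results from section 4

Every proof in this appendix uses only that the given pair is persistent. Appendix C relies on this fact.

Let $\rho=P\mathbf 1_{E_1}$, so $\rho_e$ is the fraction of the class of $e$ that lies in the first molecule. Products of vectors in $\mathbb R^E$ are taken coordinatewise.

**Lemma B.1** (first consequences). *For a persistent pair:*

***(a)*** *every vector in $P\mathcal D$ has equal values on edges of equal length, regardless of their types;*

***(b)*** *$\varphi(\rho)s\in P\mathcal D$ for every real polynomial $\varphi$;*

***(c)*** *$\rho$ has equal values on edges of equal length.*

***Proof.*** (a) Apply (1) to $f=s_e-s_{e'}$.

(b) Scaling both molecules gives $s=Ps\in P\mathcal D$. If $\delta\in P\mathcal D\subset\mathcal D_1\oplus\mathcal D_2$, then $\mathbf 1_{E_1}\delta\in\mathcal D$. Since $\delta$ is constant on classes, $P(\mathbf 1_{E_1}\delta)=\rho\delta$. Thus $P\mathcal D$ is closed under multiplication by $\rho$.

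(c) Apply (a) to $\rho s$. ∎

***Proof of Theorem 4.1.*** The linear form
$$f(\delta)=\frac1{m_1^2}\sum_{e\in E_1}\delta_e-\frac1{m_2^2}\sum_{e\in E_2}\delta_e$$
has rational coefficients and vanishes at $s$. Put $\rho_*=m_1^2/(m_1^2+m_2^2)$. For any $\delta$ that is constant on classes,
$$f(\delta)=\big(m_1^{-2}+m_2^{-2}\big)\sum_{e\in E}(\rho_e-\rho_*)\,\delta_e .$$
By (1) and Lemma B.1(b), $f$ vanishes at $\delta=(\rho-\rho_*)s$. Hence $\sum_e(\rho_e-\rho_*)^2s_e=0$, so $\rho_e=\rho_*$ for all $e$.

Summing over all classes gives $\binom{m_1}2\big/\binom{m_2}2=m_1^2/m_2^2$, which forces $m_1=m_2$. Then $\rho_*=\frac12$, so every class is divided equally between the molecules. Thus the labeled distances agree. They determine the formula because every atom belongs to exactly $m_1-1$ edges. ∎

***Proof of Theorem 4.2.*** Write $p=x_j$, $q=x_k$, $b=z_j$ and $r=|p-q|$. Suppose that some edge of length $r$ has a type without $b$. We will show that $x_j$ is central.

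Move only $x_j$, with an arbitrary velocity $v$. The resulting $\delta\in\mathcal D$ has $\delta_{jl}=2(x_j-x_l)\cdot v$ and is zero on all edges that avoid $j$. Its average $u=P\delta$ vanishes on every edge whose type does not contain $b$.

*Step 1: $x_j$ is an average of some neighbors.* By Lemma B.1(a), $u$ vanishes on all edges of length $r$. So $\delta$ sums to zero over the class of $jk$. Let $I$ be the set of atoms of $M$ that have element $z_k$ and lie at distance $r$ from $x_j$. Since $v$ is arbitrary,
$$x_j=\frac1{|I|}\sum_{i\in I}x_i.\tag{4}$$

*Step 2: $z_k\ne b$.* Otherwise, consider all endpoints of edges of $M$ with length $r$ and type $\{b\}$. Step 1 applies to each of them, so each is an average of other such endpoints. This is impossible at a vertex of their convex hull.

*Step 3: $u=0$.* For every atom $l\neq j$ of $M$, equation (4) gives
$$s_{jl}=\frac1{|I|}\sum_{i\in I}s_{il}-\frac1{|I|^2}\sum_{\{i,i'\}\subset I}s_{ii'},\tag{5}$$
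where $s_{ll}=0$. This relation is linear and rational, so $u$ also satisfies it by (1). If $z_l\ne b$, no edge on the right involves the element $b$, and hence $u_{jl}=0$.

Let $H\subset E$ be the set of edges with exactly one endpoint of element $b$. It is a union of classes, so
$$\sum_{e\in H}u_e^2=\sum_{e\in H}u_e\delta_e=\sum_{l:\,z_l\ne b}u_{jl}\delta_{jl}=0.$$
Thus $u$ vanishes on all edges with at most one endpoint of element $b$. These include all edges on the right of (5), even when $z_l=b$. Hence $u_{jl}=0$ for all $l\ne j$, and $|u|^2=u\cdot\delta=0$.

*Step 4.* Averaging preserves the sum of coordinates, so
$$0=\sum_eu_e=\sum_e\delta_e=2m_1\big(x_j-O(A)\big)\cdot v$$
for all $v$. Therefore $x_j=O(A)$.

If all four atoms $p,q,p',q'$ are non-central, applying the result to each of them shows that the two types are equal. ∎

***Proof of Theorem 4.3.*** Number the atoms so that the given isometry matches equal indices. The formulas agree by Theorem 4.1, and at most one atom is central. It therefore suffices to prove $z_i=z_i'$ for every non-central $i$.

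Suppose that $z_i=a\ne b=z_i'$. For any other non-central $j$, Theorem 4.2 gives $\{a,z_j\}=\{b,z_j'\}$, so $z_j=b$ and $z_j'=a$. If there were two such atoms, their edge would have type $\{b\}$ in $M$ and $\{a\}$ in $M'$, contrary to Theorem 4.2.

Hence $A$ consists of $x_i,x_j$ and their midpoint $x_l$. The edges $il$ and $jl$ of $M$ have equal lengths and different types. Move only the atom $x_i$ of $M$ along the line. Among all edges of this length, only $il$ in $M$ changes. The averaged deformation is then non-zero on $il$ and zero on $jl$, contrary to Lemma B.1(a). ∎

The next proof uses Theorem 1.6 in the arXiv version of (Boutin & Kemper, 2004): *for $m\ge\nu+2$, there is a non-zero polynomial on $(\mathbb R^\nu)^m$ such that any configuration outside its zero set is determined, among configurations in $\mathbb R^\nu$, by its multiset of distances up to isometry and renumbering.*

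***Proof of Theorem 4.4.*** By Theorem 4.1, both molecules have the same number $m$ of atoms, and each class consists of one edge from each molecule. Identify $E_1$ with $E_2$ through these classes. Then $P(\delta,0)=P(0,\delta)=\frac12(\delta,\delta)$, so $P\mathcal D\subset\mathcal D$ implies $\mathcal D_1=\mathcal D_2$.

If a cloud has affine dimension $\nu$, its deformation space has dimension
$$D(\nu)=\nu m-\tfrac12\nu(\nu+1).$$
Indeed, velocities normal to the affine span change no distance to first order. Within the span, only infinitesimal isometries preserve all distances. Since $D(\nu)$ is strictly increasing for $\nu\le m-1$, both clouds have the same affine dimension $\nu$. Affine dependence gives $\nu\le m-2$.

Suppose that $A,A'$ are not isometric. Let $X\subset\Sigma$ describe all pairs of non-isometric clouds of affine dimension $\nu$ with equal multisets of distances. This set is semialgebraic over $\mathbb Q$ and contains $s$. Let $\pi:\mathbb R^E\to\mathbb R^{E_1}$ be the projection.

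By the Boutin–Kemper theorem, the configurations in $(\mathbb R^\nu)^m$ with squared lengths in $\pi(X)$ form a set of dimension less than $\nu m$. Each fiber over $\pi(X)$ is an orbit of isometries and has dimension $\frac12\nu(\nu+1)$. By (S1), $\dim\pi(X)<D(\nu)$.

On the other hand, $X$ contains a $C^1$ submanifold with tangent space $P\mathcal D$ at $s$, and $\pi(P\mathcal D)=\mathcal D_1$. Hence $\dim\pi(X)\ge D(\nu)$, a contradiction. So $A,A'$ are isometric, and Theorem 4.3 applies because $m\ge\nu+2\ge3$. ∎

***Proof of Theorem 4.6.*** By Lemma B.1(c), $\rho$ takes a single value $\rho_0$ on the edges of the shared length. This length occurs in both molecules, so $0<\rho_0<1$. Put $F=\{e:\rho_e=\rho_0\}$ and $h=\mathbf 1_Fs$. Lemma B.1(b), applied to an interpolating polynomial, gives $h\in P\mathcal D$.

*Step 1: the edges in $F$ can be scaled separately.* Let $f$ be a rational polynomial with $f(s)=0$. The polynomial $\partial_Ff=\sum_{e\in F}s_e\,\partial f/\partial s_e$ is also rational, and it vanishes at $s$ by (1). By induction, $(\partial_F^kf)(s)=0$ for all $k$. These numbers are the derivatives at 0 of the analytic function $w\mapsto f(s+(e^w-1)h)$. Hence $f(s+\mu h)=0$ for all $\mu>-1$.

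*Step 2: this scaling comes from a quadratic form.* Consider either molecule, with affine dimension $\nu$. The Gram matrix of the vectors $x_i-x_1$, $i\ge2$, is
$$G(s)_{ij}=\tfrac12(s_{1i}+s_{1j}-s_{ij}),$$
which is linear in $s$. Step 1, applied to its minors of order $\nu+1$, shows that $G(s)+\mu G(h)$ has rank at most $\nu$. For small $|\mu|$, this matrix retains $\nu$ positive eigenvalues and is therefore positive semidefinite.

Let $G(s)y=0$. Using both signs of $\mu$ gives $y^{\mathsf T}G(h)y=0$. Semidefiniteness then gives $(G(s)+\mu G(h))y=0$, so $G(h)y=0$. Consequently, for arbitrary $y$, the value $y^{\mathsf T}G(h)y$ depends only on $\sum_iy_i(x_i-x_1)$. It defines a quadratic form $Q$ on the span of these vectors, which we extend to $\mathbb R^n$. By construction, $Q(x_i-x_j)=h_{ij}$.

*Step 3: counting.* Membership in $F$ depends only on length, and $F$ meets both molecules. Since neither cloud is split, $F=E$. So the multiplicities in $M$ are $\kappa=\rho_0/(1-\rho_0)$ times those in $M'$.

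Now let $M$ contain different elements $a,b$, with $m_a,m_b$ atoms. Let $m_a',m_b'$ be their counts in $M'$, which are also positive. Comparing the numbers of edges of types $\{a\}$, $\{b\}$ and $\{a,b\}$ gives
$$\frac{m_a-1}{m_b}=\frac{m_a'-1}{m_b'}=:c_1,\qquad\frac{m_b-1}{m_a}=\frac{m_b'-1}{m_a'}=:c_2 .$$
Both pairs of counts solve the system $y_1-c_1y_2=1$, $y_2-c_2y_1=1$. Its solution is unique because $c_1c_2<1$. Hence $\kappa=m_am_b/(m_a'm_b')=1$, so the labeled distances and the formulas agree. ∎

## C. Proof of the estimate from section 5

Fix two labelings and use the Euclidean distance on $\Omega$. A pair is *centered* if both centers of mass are at the origin. On centered pairs, the fibers of $\sigma$ are the orbits of $\mathrm O(n)\times\mathrm O(n)$.

**Lemma C.1** (near-coincidences). *Let $Y\subset\Omega$ be a compact semialgebraic set of centered pairs that is invariant under $\mathrm O(n)\times\mathrm O(n)$ and contains no persistent pair. Let $p(Y,\eta)$ be the probability that some pair of equilibria lies within distance $\eta$ of $Y$. Then $p(Y,\eta)\le C\eta^\gamma$ for all $\eta>0$, where $\gamma>0$ is independent of $W$ and $\varepsilon$.*

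***Proof.*** We use induction on $d=\dim\sigma(Y)$, starting from the empty set, for which $p=0$. By enlarging $C$, it suffices to consider small $\eta$.

The set $Y'=\{y\in Y:\operatorname{rank}L(y)\le d\}$ is compact, semialgebraic and invariant. We claim that $\dim\sigma(Y')<d$. Otherwise, by (S1), some $s\in\sigma(Y')$ avoids all strata of dimension less than $d$. At this point $\dim P\mathcal D\le d$ by Lemma A.2. Then (2) gives a persistent pair in $Y$, a contradiction. So the induction hypothesis applies to $Y'$, with some exponent $\gamma'$.

Let $\lambda(y)$ be the $(d+1)$-st largest singular value of $L(y)$. It is continuous and semialgebraic on $Y$, with zero set $Y'$. By (S3), there are $c>0$ and $q\ge1$ such that $\lambda(y)\ge c\zeta^q$ whenever $\mathrm{dist}(y,Y')\ge\zeta$ and $0<\zeta\le1$. If $Y'$ is empty, we treat this distance as infinite, and the bound follows from compactness. Set $\zeta=\eta^{1/(2q(d+1))}\ge\eta$.

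By (S1) and (S2), there is a semialgebraic set $Y_0\subset Y$ of dimension $d$ that meets every orbit in $Y$ once. Choose a maximal $\eta$-separated subset $K$ of $\{y\in Y_0:\mathrm{dist}(y,Y')\ge\zeta\}$. By (S4), $|K|=O(\eta^{-d})$.

Suppose that a pair of equilibria is within $\eta$ of some $y\in Y$. After applying orthogonal maps, we may assume $y\in Y_0$. Then the pair is either within $2\zeta$ of $Y'$ or within $2\eta$ of some $y_*\in K$.

On a fixed compact neighborhood of $Y$ in $\Omega$, the second derivatives of the energy are bounded uniformly over all corrections. So the second alternative implies
$$|g(y_*)+L(y_*)t|=O(\eta).$$
For a fixed tail, this confines $t$ to intervals of length $O(\eta\zeta^{-q})$ in $d+1$ orthogonal directions. Since $t$ is uniform in a fixed box, the probability is $O\big((\eta\zeta^{-q})^{d+1}\big)$. Summing over $K$ gives
$$p(Y,\eta)\le p(Y',2\zeta)+O\big(\eta\,\zeta^{-q(d+1)}\big)=O(\zeta^{\gamma'})+O(\eta^{1/2}).$$
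The exponents depend only on $Y$ and $L$, which involve neither $W$ nor $\varepsilon$. ∎

***Proof of Theorem 5.1.*** There are finitely many pairs of labelings with at most $m_0$ atoms, so we can treat each pair separately. We may assume $\eta\le\alpha/4$.

(a) Fix labelings with different formulas. Let $Y$ consist of all centered pairs with equal radii of gyration and all distances in $[\alpha/2,2\beta]$. By the proof of Theorem 4.1, $Y$ contains no persistent pair.

Take equilibria whose radii differ by at most $\eta$. Both radii are at least $\alpha/2$. Center both clouds and scale the second to have the radius of the first. The scaling factor lies in $[\frac12,\frac32]$, and the pair moves by at most $\sqrt{m_0}\,\eta$ to a point of $Y$. Lemma C.1 bounds the probability of this event.

(b) Number the atoms so that $g$ matches equal indices, and fix labelings $z\ne z'$ of the same length $m\ge3$. Let $Y$ consist of all centered pairs whose corresponding distances are equal and lie in $[\alpha,\beta]$. By the proof of Theorem 4.3, $Y$ contains no persistent pair.

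After applying $f$ and centering both clouds, corresponding atoms are at most $2\eta$ apart. Hence the pair lies within $2\sqrt m\,\eta$ of $Y$, and Lemma C.1 completes the proof. ∎
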